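\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\newcommand{\innerprod}[2]{\langle #1,#2 \rangle}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Optimality of linesearch-based generalized conditional gradient methods for arbitrary moduli of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized conditional gradient methods with backtracking are known to converge on nonconvex composite problems whose smooth part has a merely continuous gradient.
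We show that their rate is the best possible.
Whatever the modulus of continuity of the gradient, no randomized method improves on their dimension-free bound for the Frank--Wolfe gap by more than a universal constant at all large iteration counts.
The lower bound holds at every iteration count under a mild regularity condition on the modulus, and this condition cannot be dropped.
In particular, the complexity $O(\varepsilon^{-1-1/\nu})$ is optimal for every H\"older exponent $\nu\in(0,1]$, and polynomial complexity is possible only under H\"older continuity.
The same results hold for the gradient method in unconstrained minimization.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study how fast one can find approximate stationary points of $F=f+g$, where $f$ is a possibly nonconvex function with a continuous gradient and $g$ is convex.
When the sum of $g$ and a linear function is cheap to minimize, a standard tool is the generalized conditional gradient method of \citet{mine1981minimization}, which extends the Frank--Wolfe method \citep{frank1956algorithm}; see \citep{braun2022conditional} for a survey.

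Rates for this method are usually tied to a smoothness class.
The Frank--Wolfe gap falls below $\varepsilon$ after $O(\varepsilon^{-2})$ iterations if $\nabla f$ is Lipschitz continuous \citep{lacoste2016convergence}, and after $O(\varepsilon^{-1-1/\nu})$ iterations if it is $\nu$-H\"older continuous \citep{ghadimi2019conditional,ito2023parameter}.
The linesearch of \citet{ito2023parameter} achieves this without any problem parameter.
The same exponent is known for unconstrained gradient methods \citep{yashtini2016global,cartis2017worst}.
Convergence under weaker continuity assumptions was studied in \citep{xu2017convergence,malitsky2019model}.
Recently, \citet{yagishita2025convergence} proved that continuity of $\nabla f$ is enough, both for a nonmonotone Armijo rule and for the rule of \citet{ito2023parameter}.
These methods are therefore safe when the smoothness is unknown, and it is natural to ask whether they are also efficient.

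An answer requires lower bounds.
For Lipschitz gradients, \citet{carmon2020lower} proved that $\varepsilon^{-2}$ is optimal in unconstrained minimization.
Their function is a sum of $T$ similar terms, and the $\nu$-H\"older constant of its gradient has order $T^{(1-\nu)/2}$.
Rescaling it thus gives only $\varepsilon^{-2}$, whatever $\nu$ is.
In dimension one, \citet{zhou2026complexity} obtained H\"older lower bounds for deterministic methods that see derivatives but no function values, a model that excludes backtracking.
The H\"older lower bounds of \citet{guzman2015lower} concern convex problems.
To our knowledge, the optimality of $\varepsilon^{-1-1/\nu}$ among general methods has been open for every $\nu<1$, as has the optimal rate for gradients that are not H\"older continuous.

This paper answers both questions.
Let $\omega$ be a modulus of continuity of $\nabla f$, let $D$ bound the diameter of $\dom g$, and let $\Delta$ bound the initial suboptimality.
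A short argument shows that both methods analyzed in \citep{yagishita2025convergence} reach a gap of order
\[
    D\,\omega(\delta_N),\qquad\text{where}\quad \delta_N\,\omega(\delta_N)=\Delta/N,
\]
in $N$ iterations (Theorem \ref{thm:upper}).
Our main result is a matching lower bound with a universal constant (Theorem \ref{thm:main}).
For every modulus, it holds for infinitely many $N$.
For regular moduli, which include the H\"older ones, it holds for all $N$.
It applies to randomized methods that may inspect $f$ around the whole span of their previous queries, and it also covers the gradient norm in unconstrained problems.
Finally, we show that ``infinitely many'' cannot be replaced by ``all'' for arbitrary moduli (Theorem \ref{thm:irregular}).

We hide a chain of coordinates by a random rotation, as in \citep{woodworth2017lower,carmon2020lower}.
The new ingredient is the hard function.
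It is the mean outcome of a randomized search in a binary tree whose coordinates have many different length scales.
The identity that describes where two independent searches separate bounds its gradient from both sides, without any loss in the length of the chain.

Section \ref{sec:notation} fixes the problem classes and the model of computation.
Section \ref{sec:complexity} contains the complexity results, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $\mathbb{E}$ is a Euclidean space, $\Ex$ denotes expectation, and $C$ denotes universal constants that may change from line to line.
A \emph{modulus} is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.
A map $\phi$ \emph{has modulus} $\omega$ if $\|\phi(x)-\phi(y)\|\le\omega(\|x-y\|)$ for all $x,y$ in its domain.
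Every continuous map on a compact convex set has some modulus.
We put
\[
    \Omega(t)\coloneqq t\,\omega(t),\qquad \kappa(t)\coloneqq\omega(\Omega^{-1}(t)),
\]
so that the quantity $\omega(\delta_N)$ of the introduction is $\kappa(\Delta/N)$.

\begin{lemma}\label{lem:modulus}
The functions $\omega(t)/t$ and $\kappa(t)^2/t$ are nonincreasing, and
\[
    \omega(\ell)\min\{1,t/\ell\}\le\omega(t)\le\omega(\ell)\max\{1,t/\ell\}\qquad(t,\ell>0).
\]
In particular, a map that is bounded by $C\omega(\ell)$ and Lipschitz with constant $C\omega(\ell)/\ell$ has modulus $2C\omega$.
\end{lemma}

\begin{proof}
Concavity makes $\omega(t)/t$ nonincreasing, and $\kappa(\Omega(t))^2/\Omega(t)=\omega(t)/t$.
The other claims follow from this and the monotonicity of $\omega$.
\end{proof}

We minimize $F=f+g$, where $f:\mathbb{E}\to\mathbb{R}$ is continuously differentiable and $g$ is proper, closed, and convex.
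We assume that $\nabla f$ has modulus $\omega$ on $\dom g$ and that the starting point satisfies $F(x^0)-\inf F\le\Delta$, where $\Delta>0$.
We write $\rho\coloneqq\Omega^{-1}(\Delta)$.
Two classes of such problems are treated together, each with its own residual.
\begin{itemize}
    \item[(C)] The diameter of $\dom g$ is at most $D$, where $D\ge\rho$.
    For $x\in\dom g$, let
    \begin{equation}\label{eq:direction}
        v\in\argmin_{u\in\mathbb{E}}\{\innerprod{\nabla f(x)}{u}+g(u)\},\qquad d=v-x,\qquad G(x)=g(x)-g(v)-\innerprod{\nabla f(x)}{d}.
    \end{equation}
    Here $G$ is the Frank--Wolfe gap, and we set $\res(x)\coloneqq G(x)/D$.
    \item[(U)] We have $g=0$, and we set $\res(x)\coloneqq\|\nabla f(x)\|$.
\end{itemize}
The condition $D\ge\rho$ means $\Delta\le\Omega(D)$.
This is the relevant range: $f$ differs from its linearization by at most $\Omega(D)$ on $\dom g$, so any $v$ in \eqref{eq:direction} already satisfies $F(v)-\inf F\le2\Omega(D)$.

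\begin{lemma}\label{lem:descent}
In class (C), we have
\begin{equation}\label{eq:descent}
    F(x+td)\le F(x)-tG(x)+\Omega(t\|d\|)\qquad(0\le t\le1).
\end{equation}
Let $\res(x)>0$ and $\delta>0$.
Put $x^+=x+(\delta/D)d$ in class (C), assuming $\delta\le D$, and $x^+=x-\delta\nabla f(x)/\|\nabla f(x)\|$ in class (U).
Then
\begin{equation}\label{eq:basic-step}
    \|x^+-x\|\le\delta,\qquad F(x^+)\le F(x)-\delta\,(\res(x)-\omega(\delta)).
\end{equation}
\end{lemma}

\begin{proof}
Integrating the gradient gives $f(y)\le f(x)+\innerprod{\nabla f(x)}{y-x}+\Omega(\|y-x\|)$ on $\dom g$.
Both claims follow from this inequality and the convexity of $g$.
\end{proof}

Our lower bounds hold in the following generous model.
A \emph{subspace method} generates linear subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_k\le k$.
It may use $g$, $x^0$, the parameters of the class, the horizon $N$, and a random seed.
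The choice of $V_{k+1}$ may depend on $f$ only through its values near $x^0+V_k$.
That is, if the runs on $f$ and $\tilde f$ with the same other data share $V_0,\dots,V_k$, and $f=\tilde f$ on a neighborhood of $x^0+V_k$, then they share $V_{k+1}$.
All dependencies are assumed measurable.

Any algorithm that evaluates $f$ and its derivatives at one new point per step, feasible or not, is a subspace method.
So is any method that solves one linear subproblem per step and evaluates $f$ only on the convex hull of $x^0$ and the solutions found.
In particular, backtracking, exact linesearches, and fully corrective steps are free.

For either class, the \emph{minimax residual} $\cE_N$ is the infimum of all $e>0$ with the following property.
There is a subspace method such that, on every problem of the class in every dimension, the set $(x^0+V_N)\cap\dom g$ contains a point with $\res(x)\le e$ with probability at least $1/2$.

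\section{Complexity results}\label{sec:complexity}
We begin with upper bounds for the two methods studied in \citep{yagishita2025convergence}.
Neither uses $\omega$, $\Delta$, or $D$.

\begin{algorithm}[H]
\caption{Nonmonotone Armijo rule \citep{yagishita2025convergence}}\label{alg:armijo}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $\beta,\sigma\in(0,1)$, $p\in(0,1]$. Put $F_0=F(x^0)$.
\FOR{$k=0,1,\ldots$, as long as $G(x^k)>0$,}
\STATE Obtain $d^k$ from \eqref{eq:direction} at $x^k$.
\STATE Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with $F(x^k+td^k)\le F_k-\sigma tG(x^k)$.
\STATE Put $x^{k+1}=x^k+t_kd^k$ and $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$ with some $p_{k+1}\in[p,1]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Parameter-free rule \citep{ito2023parameter}}\label{alg:free}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $L_{-1}>0$.
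\FOR{$k=0,1,\ldots$, as long as $G(x^k)>0$,}
\STATE Obtain $d^k$ from \eqref{eq:direction} at $x^k$.
\STATE Let $L_k$ be the smallest $L\in\{2^{i-1}L_{k-1}\mid i=0,1,\ldots\}$ for which $\tau=\min\{1,G(x^k)/(2L\|d^k\|^2)\}$ satisfies
\[
    F(x^k+\tau d^k)\le F(x^k)-\tfrac12\tau G(x^k)+\tfrac12L\tau^2\|d^k\|^2 .
\]
\STATE Let $\tau_k$ be the accepted stepsize and put $x^{k+1}=x^k+\tau_kd^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both linesearches are finite, and by \citep[Propositions 3.1 and 3.2]{yagishita2025convergence} the two algorithms satisfy, respectively,
\begin{equation}\label{eq:decrease}
    F(x^{k+1})\le F_{k+1}\le F_k-p\sigma t_kG(x^k),\qquad F(x^{k+1})\le F(x^k)-\tfrac14\tau_kG(x^k).
\end{equation}
The usual descent argument turns these inequalities into rates.

\begin{theorem}\label{thm:upper}
In class (C), let $G_N\coloneqq\min_{k<N}G(x^k)$.
\begin{enumerate}[(i)]
    \item Algorithm \ref{alg:armijo} satisfies $G_N\le\max\{(1-\sigma)^{-1},(p\sigma\beta)^{-1}\}\,D\kappa(\Delta/N)$ for all $N\ge1$.
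    \item Algorithm \ref{alg:free} satisfies $G_N\le32D\kappa(\Delta/N)$ for all $N>2k_0$, where $k_0=\max\{0,\lceil\log_2(L_{-1}D/\omega(D))\rceil\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\Omega^{-1}(\Delta/N)\le D$, so that $\omega(\delta)=\kappa(\Delta/N)=\Delta/(N\delta)$.

(i) Suppose that $G_N>D\omega(\delta)/(1-\sigma)$.
By \eqref{eq:descent} and $F(x^k)\le F_k$, every $t\le\delta/D$ passes the test at each iteration $k<N$.
Hence $t_k\ge\beta\delta/D$, and \eqref{eq:decrease} gives $\Delta\ge Np\sigma\beta\delta G_N/D$.

(ii) Suppose that $G_N>2D\omega(\delta)$, and put $\bar L=2\omega(\delta)/\delta\ge\omega(D)/D$.
For $k<N$, Lemma \ref{lem:modulus} gives
\[
    \Omega(\tau\|d^k\|)\le\tau D\omega(\delta)+\tfrac12\bar L\tau^2\|d^k\|^2\le\tfrac12\tau G(x^k)+\tfrac12\bar L\tau^2\|d^k\|^2 .
\]
By \eqref{eq:descent}, every $L\ge\bar L$ passes the test, so $L_k\le\max\{L_{k-1}/2,2\bar L\}$.
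For $k_0\le k<N$, we obtain $L_k\le2\bar L$ and thus $\tau_k\ge\delta/(4D)$.
Now \eqref{eq:decrease} gives $\Delta\ge N\delta G_N/(32D)$.
\end{proof}

\subsection{Construction of a hard function}\label{subsec:construction}
In this subsection we fix a modulus $\omega$, a number $\delta>0$ with $\omega(\delta)\ge4$, and an integer $S\ge1$.
Define lengths $\delta=\ell_0<\ell_1<\cdots$ by
\begin{equation}\label{eq:lengths}
    \Omega(\ell_s)=2\Omega(\ell_{s-1})+2\ell_s .
\end{equation}
They are well defined because $t(\omega(t)-2)$ is continuous, strictly increasing, and unbounded on $[\delta,\infty)$.

\begin{lemma}\label{lem:lengths}
For $s\ge1$, we have $\ell_s\ge\sqrt2\,\ell_{s-1}$ and $\Omega(\ell_s)\le4\Omega(\ell_{s-1})$.
For $s\ge0$, we have
\[
    \Omega(\ell_s)\le2^s\,\Omega(\delta)\exp\left(12\int_\delta^{\ell_s}\frac{dt}{\Omega(t)}\right).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:modulus}, $2\le\Omega(\ell_s)/\Omega(\ell_{s-1})\le(\ell_s/\ell_{s-1})^2$.
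Since $\omega(\ell_s)\ge4$,
\[
    \frac{\Omega(\ell_s)}{\Omega(\ell_{s-1})}=\frac{2}{1-2/\omega(\ell_s)}\le\min\{4,\,2e^{4/\omega(\ell_s)}\}.
\]
Finally, $\int_{\ell_{s-1}}^{\ell_s}dt/\Omega(t)\ge(\log\sqrt2)/\omega(\ell_s)\ge1/(3\omega(\ell_s))$.
Multiplying over the indices gives the last claim.
\end{proof}

\paragraph{The tree.}
We define ordered binary trees $\cT_s$, whose internal vertices we call \emph{nodes}.
The tree $\cT_0$ is a single leaf of level $0$.
For $s\ge1$, the root of $\cT_s$ has a copy of $\cT_{s-1}$ as its left subtree and a node as its right child.
That node has a second copy of $\cT_{s-1}$ as its left subtree and a leaf as its right child.
The two new nodes have level $s-1$, and the new leaf has level $s$.

Number the $n=2^{S+1}-1$ leaves of $\cT_S$ from left to right.
For $i<n$, let node $i$ be the lowest common ancestor of leaves $i$ and $i+1$; this numbers all nodes.
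Leaf $i$ is the last leaf in the left subtree of node $i$, so the two have the same level.
Write $s(i)$ for the level of leaf $i$, and put $\lambda_i\coloneqq\ell_{s(i)}$.
Along a path from the root, the levels of the nodes are nonincreasing, and each level occurs at most twice.

Put $z_1=0$ and $z_{j+1}=z_j+2\lambda_j$, and assign the interval $[z_j,z_{j+1}]$ to leaf $j$.
The leaves of a copy of $\cT_s$ then cover an interval of length $W_s$, where $W_0=2\ell_0$ and $W_s=2W_{s-1}+2\ell_s$.
By \eqref{eq:lengths}, $W_s\le\Omega(\ell_s)$.

\paragraph{The function.}
Let $h(t)=1/(1+e^{-t})$.
Then $0<h<1$ and $0<h'\le1/4$, the derivative $h''$ is bounded, and $h'\ge1/10$ on $[-2,2]$.
Let
\[
    a(t)=0\quad(t\le1),\qquad a(t)=\sin^2\frac{\pi(t-1)}{2}\quad(1\le t\le2),\qquad a(t)=1\quad(t\ge2).
\]
Then $a'=\pi\sqrt{a(1-a)}$, and $a'$ is Lipschitz continuous.

Given $y\in\mathbb{R}^n$, consider a random walk that starts at the root of $\cT_S$.
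At node $i$, it moves to the right child with probability $a_i\coloneqq a(y_i/\lambda_i)$ and to the left child otherwise.
If it ends at leaf $j$, its outcome is $Z\coloneqq z_j+\lambda_jh(y_j/\lambda_j)$.
We define
\[
    \Phi(y)\coloneqq\Ex Z\in(0,W_S).
\]
Functions of this general form appear in statistics as hierarchical mixtures of experts \citep{jordan1994hierarchical}.
Here, leaf $j$ rewards an increase of $y_j$, which in turn opens node $j$ and lets the walk pass beyond that leaf.

To control negative coordinates, let $\Pi$ be the projection onto $[-\delta,\infty)^n$.
With $r=\|y-\Pi y\|$, put $Q(y)=r^2/(2\delta)$ if $r\le\delta$, and $Q(y)=r-\delta/2$ otherwise.
Then $0\le Q(y)\le\|y\|$, and $\nabla Q(y)=(y-\Pi y)/\max\{\delta,r\}$ is bounded by $1$ and is $(1/\delta)$-Lipschitz.
We set
\begin{equation}\label{eq:psi}
    \psi\coloneqq\Phi-Q,\qquad\text{so that}\qquad\psi(0)>0\quad\text{and}\quad-\|y\|\le\psi(y)\le\Omega(\ell_S).
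\end{equation}

Let $q_i$ be the probability that the walk visits node $i$, and let $m_j$ be the probability that it ends at leaf $j$.
Let $\Gamma_i$ be the mean outcome of a walk started at the right child of node $i$, minus that of a walk started at its left child.
Put
\[
    \xi_i\coloneqq\sqrt{a_i(1-a_i)},\qquad b_i\coloneqq q_i\xi_i,\qquad A_i\coloneqq\pi b_i\Gamma_i/\lambda_i\qquad(i<n),
\]
with $b_n=A_n=0$, and put $B_j\coloneqq m_jh'(y_j/\lambda_j)$ for $j\le n$.

\begin{lemma}\label{lem:identities}
We have $\nabla\Phi=A+B$ and $1\le\Gamma_i/\lambda_i\le4\omega(\lambda_i)$.
If $Z'$ is an independent copy of $Z$, then
\begin{equation}\label{eq:collision}
    \|m\|^2+2\|b\|^2=1,\qquad\Ex|Z-Z'|=2\sum_{i<n}b_i^2\Gamma_i .
\end{equation}
The same statements hold for a walk started at any vertex.
\end{lemma}

\begin{proof}
With the leaf outcomes held fixed, the derivative of $\Ex Z$ with respect to $a_i$ is $q_i\Gamma_i$.
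Since $\partial a_i/\partial y_i=\pi\xi_i/\lambda_i$, the chain rule gives $\nabla\Phi=A+B$.

Outcomes in the left subtree of node $i$ are below $z_i+\lambda_i$, and those in its right subtree are above $z_i+2\lambda_i$.
All these leaves belong to one copy of $\cT_{s(i)+1}$.
Hence $\lambda_i\le\Gamma_i\le W_{s(i)+1}\le4\Omega(\lambda_i)$ by Lemma \ref{lem:lengths}.

Two independent walks either end at the same leaf or separate at exactly one node.
They separate at node $i$ with probability $2b_i^2$, and given this event, $|Z-Z'|$ has mean $\Gamma_i$.
This proves \eqref{eq:collision}.
None of these arguments depends on the starting vertex.
\end{proof}

The next proposition collects the properties that make $\psi$ hard to optimize.

\begin{proposition}\label{prop:psi}
The function $\psi$ has the following properties.
\begin{enumerate}[(i)]
    \item If $|y_i|<\delta$ for all $i\ge k$, then $\psi(y)=\psi(y_1,\dots,y_k,0,\dots,0)$.
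    \item If $y_n\le\delta$, then $\|\nabla\psi(y)\|\ge1/10$.
    \item If $y_n\le\delta$, then $\innerprod{\nabla\psi(y)}{y}\le17\ell_S\|\nabla\psi(y)\|$.
    \item The gradient $\nabla\psi$ is bounded by $C\omega(\ell_S)$ and has modulus $C\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At both points, $a_i=0$ for all nodes $i\ge k$, so the two walks have the same distribution.
Neither reaches a leaf $j>k$, since this requires a right turn at node $j-1$.
The outcomes at the leaves $j\le k$ agree, and so do the values of $Q$.

(ii) The vectors $A$, $B$, and $-\nabla Q$ are entrywise nonnegative, so
\[
    \|\nabla\psi\|^2\ge\|A\|^2+\|B\|^2+\|\nabla Q\|^2 .
\]
We also have
\begin{equation}\label{eq:support}
    b_i>0\ \text{ or }\ m_i>0\quad\Longrightarrow\quad y_i<2\lambda_i .
\end{equation}
Indeed, for $i<n$ either condition forces $a_i<1$, and for $i=n$ the conclusion is assumed.

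If some $y_i\le-2\delta$, then $\|\nabla Q\|=1$.
Otherwise, \eqref{eq:support} gives $B_j\ge m_j/10$ for all $j$.
As $A_i\ge\pi b_i$, identity \eqref{eq:collision} yields $\|\nabla\psi\|^2\ge\pi^2\|b\|^2+\|m\|^2/100\ge1/100$.

(iii) We have $\innerprod{\nabla Q(y)}{y}\ge0$ and $\sum_jB_j\le1/4$.
Therefore \eqref{eq:support} and (ii) give
\begin{equation}\label{eq:radial}
    \innerprod{\nabla\psi(y)}{y}\le2\sum_i\lambda_iA_i+\frac{\ell_S}{2}\le2\sum_i\lambda_iA_i+5\ell_S\|\nabla\psi(y)\|.
\end{equation}
Each node of level $s$ is one of the two top nodes of a copy of $\cT_{s+1}$.
Call it \emph{near} if the interval of that copy is within distance $W_{s+1}$ of $\Phi(y)$, and \emph{far} otherwise.
These intervals have length $W_{s+1}$ and disjoint interiors, so each level has at most $8$ near nodes.
Since $\sum_{s<S}\ell_s^2\le\ell_S^2$ by Lemma \ref{lem:lengths}, the Cauchy--Schwarz inequality gives
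\[
    \sum_{i\text{ near}}\lambda_iA_i\le3\ell_S\|A\|.
\]
If the walk visits a far node $i$, then $W_{s(i)+1}<|Z-\Phi(y)|$.
It visits at most two nodes of each level, and $W_{s+1}\ge2W_s$.
Hence the sum of $W_{s(i)+1}$ over the far nodes visited is at most $4|Z-\Phi(y)|$.
Using $\xi_i\le1/2$, Jensen's inequality, and \eqref{eq:collision}, we obtain
\[
    \sum_{i\text{ far}}\lambda_iA_i\le\frac\pi2\sum_{i\text{ far}}q_iW_{s(i)+1}\le2\pi\,\Ex|Z-\Phi(y)|\le2\pi\,\Ex|Z-Z'|=4\sum_ib_i\lambda_iA_i\le3\ell_S\|A\|.
\]
Substituting both estimates into \eqref{eq:radial} proves (iii).

(iv) Lemma \ref{lem:identities} gives $A_i\le4\pi\omega(\lambda_i)b_i$, $\|b\|\le1$, and $\|B\|\le1$.
This proves the bound on $\nabla\psi$.

For the modulus, note that $A$ and $B$ are continuous, and smooth outside finitely many hyperplanes.
Bounds on their Jacobians outside these hyperplanes are therefore Lipschitz bounds.
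For a node $k$, let superscripts $k+$ and $k-$ refer to the walks started at its right and left child.
Then
\begin{equation}\label{eq:derivatives}
    \partial_km=\frac{\pi b_k}{\lambda_k}\,(m^{k+}-m^{k-}),\qquad\partial_kq=\frac{\pi b_k}{\lambda_k}\,(q^{k+}-q^{k-}).
\end{equation}
In particular, $\sum_k\|\partial_km\|^2\le C\|b\|^2/\delta^2\le C/\delta^2$.
The Jacobian of $B$ is that of $m$ with its rows multiplied by values of $h'$, plus a diagonal matrix with entries $m_jh''(y_j/\lambda_j)/\lambda_j$.
Thus $B$, like $\nabla Q$, is bounded by $1$ and is $(C/\delta)$-Lipschitz.
Since $\omega(\delta)\ge1$, both maps have modulus $C\omega$ by Lemma \ref{lem:modulus}.

It remains to compare the values of $A$ at two points at distance $r>0$.
The components with $\lambda_i\le r$ form a vector of norm at most $4\pi\omega(r)$ at every point.
It thus suffices to show that the components with $\lambda_i>r$ form a map with Lipschitz constant $C\omega(r)/r$.
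For these indices, $\omega(\lambda_i)/\lambda_i\le\omega(r)/r$, and
\[
    \frac1\pi\nabla A_i=\frac{q_i\Gamma_i}{\lambda_i}\nabla\xi_i+\frac{b_i}{\lambda_i}\nabla\Gamma_i+\frac{\xi_i\Gamma_i}{\lambda_i}\nabla q_i .
\]
This splits the Jacobian into three matrices, which we bound in turn.

The first matrix is diagonal, with entries of size at most $C\omega(\lambda_i)/\lambda_i\le C\omega(r)/r$.

For the second, all nodes below node $i$ have level at most $s(i)$.
Applying Lemma \ref{lem:identities} at the two children of node $i$ gives $\|\nabla\Gamma_i\|\le C\omega(\lambda_i)$.
Hence the Frobenius norm of this matrix is at most $C\|b\|\,\omega(r)/r$.

In the third matrix, the entry $(i,k)$ vanishes unless node $k$ is a proper ancestor of node $i$, in which case $\lambda_k\ge\lambda_i>r$.
By \eqref{eq:derivatives}, its size is then at most
\[
    4\omega(\lambda_i)\frac{\pi b_k}{\lambda_k}\,(b_i^{k+}+b_i^{k-})\le4\pi\frac{\omega(r)}{r}\,b_k\,(b_i^{k+}+b_i^{k-}).
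\]
The vectors $b^{k+}$ and $b^{k-}$ have disjoint supports, and each has squared norm at most $1/2$ by \eqref{eq:collision}.
Summing squares over $i$ and then over $k$ bounds the Frobenius norm by $4\pi\|b\|\,\omega(r)/r$.
This proves (iv).
\end{proof}

We now embed $\psi$ in a larger space and hide it from distant queries.
Let $R\coloneqq34\ell_S$ and $\chi(x)\coloneqq1-a(\|x\|/R)$.
For a matrix $U=(u_1,\dots,u_n)\in\mathbb{R}^{M\times n}$ of operator norm at most $1$, define
\[
    f_U(x)\coloneqq\int_0^{\|x\|}a(t/R)\,dt-\chi(x)\left(\psi(U^\top x)+2R\right)\qquad(x\in\mathbb{R}^M).
\]

\begin{lemma}\label{lem:embedding}
There is a universal constant $C_0\ge1$ such that $\nabla f_U$ has modulus $C_0\omega$.
Moreover, $f_U(0)-\inf f_U\le\Omega(\ell_S)$, and $\nabla f_U(x)=x/\|x\|$ for $\|x\|\ge2R$.
If $U$ has orthonormal columns and $\innerprod{u_n}{x}\le\delta$, then $\|\nabla f_U(x)\|\ge1/20$.
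\end{lemma}

\begin{proof}
For $\|x\|\le2R$, \eqref{eq:psi} gives $0\le\psi(U^\top x)+2R\le\Omega(\ell_S)+2R$.
Thus $f_U\ge-\Omega(\ell_S)-2R$ everywhere, while $f_U(0)\le-2R$.
With $w=\nabla\psi(U^\top x)$, we have
\[
    \nabla f_U(x)=-\chi(x)Uw+\zeta(x)\frac{x}{\max\{R,\|x\|\}},\qquad\zeta(x)\coloneqq1-\chi(x)+a'(\|x\|/R)\,\frac{\psi(U^\top x)+2R}{R}.
\]
Here $\zeta\ge1-\chi$, and $\zeta$ equals $0$ for $\|x\|\le R$ and $1$ for $\|x\|\ge2R$.

By Proposition \ref{prop:psi}(iv), the first term of $\nabla f_U$ changes by at most $C\omega(r)+C\omega(R)\min\{1,r/R\}$ over a distance $r$.
The function $\zeta$ is bounded by $C\omega(R)$ and has Lipschitz constant $C\omega(R)/R$, and hence the same is true of the second term.
Lemma \ref{lem:modulus} now gives the modulus.

For the last claim, Proposition \ref{prop:psi}(iii) gives $\innerprod{Uw}{x}\le R\|w\|/2$.
Since $\|Uw\|=\|w\|$,
\[
    \|\nabla f_U(x)\|^2\ge\chi^2\|w\|^2+\zeta^2-\chi\zeta\|w\|\ge\tfrac14(\chi\|w\|+\zeta)^2 .
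\]
By Proposition \ref{prop:psi}(ii), $\chi\|w\|+\zeta\ge\chi/10+1-\chi\ge1/10$.
\end{proof}

\subsection{Optimality result for linesearch-based methods}
The construction yields the following lower bound for an arbitrary modulus.

\begin{proposition}\label{prop:lower}
There is a universal constant $c_0>0$ with the following property.
Let $0<\delta\le\rho$, $0<\varepsilon\le\omega(\delta)/4$, and
\begin{equation}\label{eq:budget}
    1\le N<\frac{\Delta}{4\Omega(\delta)}\exp\left(-12\varepsilon\int_\delta^\rho\frac{dt}{\Omega(t)}\right).
\end{equation}
Then $\cE_N\ge c_0\varepsilon$ in both classes.
In class (C), it suffices to take for $g$ the indicator function of a ball.
\end{proposition}

\begin{proof}
Dividing $F$, $\omega$, and $\Delta$ by $\varepsilon$, we may assume that $\varepsilon=1$.
Let $S'$ be the largest index with $\ell_{S'}\le\rho$.
Then $\Delta<\Omega(\ell_{S'+1})\le4\Omega(\ell_{S'})$, so Lemma \ref{lem:lengths} and \eqref{eq:budget} give $2^{S'}>N$.
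Use the construction with the smallest $S$ such that $2^S>N$.
Then $\ell_S\le\rho$ and $N<n<4N$.

Take $x^0=0$ and the objective
\[
    \hat f_U(x)\coloneqq\frac{f_U(272\,x)}{272^2\,C_0}.
\]
In class (C), let $g$ be the indicator function of the closed ball of radius $D/2$ about $0$.
By Lemmas \ref{lem:modulus} and \ref{lem:embedding}, the problem belongs to the class whenever $\|U\|\le1$.
Since $2R/272\le\rho/4$, the gradient of $\hat f_U$ is a positive multiple of $x$ for $\|x\|\ge\rho/4$.
Hence $\innerprod{\nabla\hat f_U(x)}{x}\ge-(\rho/4)\|\nabla\hat f_U(x)\|$ for all $x$.
In class (C), it follows that
\[
    G(x)=\innerprod{\nabla\hat f_U(x)}{x}+\frac D2\|\nabla\hat f_U(x)\|\ge\frac D4\|\nabla\hat f_U(x)\|.
\]
Subspaces are invariant under dilation.
It therefore suffices to find, for a given method, a matrix $U$ such that $\|\nabla f_U\|\ge1/20$ on all of $V_N$ with probability at least $2/3$.
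Here $V_0,V_1,\ldots$ is the run on $\hat f_U$.

Let $U$ be uniformly distributed among the $M\times n$ matrices with orthonormal columns, independently of the seed.
Put $U_k=(u_1,\dots,u_k,0,\dots,0)$, and let $\tilde V_k$ be the $k$th subspace of the run on $\hat f_{U_k}$ with the same seed.
Denote the orthogonal projection onto $\tilde V_k$ by $P_k$.
Given the seed and $u_1,\dots,u_k$, this projection is fixed, and each $u_i$ with $i>k$ is uniform on the unit sphere of a space of dimension $M-k$.
Thus $\Ex\|P_ku_i\|^2\le k/(M-k)$.
By Markov's inequality, the event
\begin{equation}\label{eq:event}
    \|P_ku_i\|<\frac{\delta}{2R}\qquad\text{for all }0\le k\le N\text{ and }k<i\le n
\end{equation}
has probability at least $2/3$ once $M\ge n+3n^3(2R/\delta)^2$.

On this event, we claim that $V_k=\tilde V_k$ for all $k\le N$.
This is clear for $k=0$.
If it holds for some $k<N$, then $V_k$ lies in the open set
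\[
    \{x\mid\|x\|>2R\}\cup\{x\mid|\innerprod{u_i}{x}|<\delta\text{ for all }i\ge k+1\}.
\]
On this set, $f_U=f_{U_{k+1}}$ by Proposition \ref{prop:psi}(i).
The subspaces are nested, so the runs on $\hat f_U$ and $\hat f_{U_{k+1}}$ agree up to step $k+1$.
This proves the claim.

Since $n>N$, it follows from \eqref{eq:event} that every $x\in V_N$ satisfies $\|x\|>2R$ or $\innerprod{u_n}{x}<\delta$.
In both cases, $\|\nabla f_U(x)\|\ge1/20$ by Lemma \ref{lem:embedding}.
By Fubini's theorem, there is a fixed $U$ for which this holds with probability at least $2/3$ over the seed.
\end{proof}

We call $\omega$ \emph{regular} on $(0,\rho]$ if $\sqrt{\omega(t)}$ is a convex function of $\log t$ there.
We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that the following assertions hold for every modulus $\omega$, in both classes (C) and (U).
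\begin{enumerate}[(i)]
    \item For all $N\ge1$, we have $\cE_N\le2\kappa(\Delta/N)$.
    \item For infinitely many $N$, we have $\cE_N\ge c\,\kappa(\Delta/N)$.
    \item If $\omega$ is regular on $(0,\rho]$, then $\cE_N\ge c\,\kappa(\Delta/N)$ for all $N\ge1$.
    \item For all $N\ge1$ and $\gamma\in(0,1]$, we have $\cE_N\ge c\,\gamma\,\kappa(\Delta/N^{1+\gamma})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $N$ steps of the form \eqref{eq:basic-step} with $\delta=\Omega^{-1}(\Delta/N)$.
Some iterate then has residual at most $\omega(\delta)+\Delta/(N\delta)=2\kappa(\Delta/N)$.

For (ii) and (iii), call $r\in(0,\rho]$ \emph{good} if there is $\delta\in(0,r)$ with
\[
    \omega(\delta)=\frac{\omega(r)}{9}\qquad\text{and}\qquad\omega(\delta)\int_\delta^\rho\frac{dt}{\Omega(t)}\le\frac32\log\frac r\delta .
\]
With $\varepsilon=\omega(\delta)/18$, the right-hand side of \eqref{eq:budget} is then at least $\Delta\delta/(4r\Omega(\delta))=9\Delta/(4\Omega(r))$.
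Proposition \ref{prop:lower} shows that
\begin{equation}\label{eq:good}
    \cE_N\ge\frac{c_0}{162}\,\omega(r)\qquad\text{if $r$ is good and }1\le N\le\frac{2\Delta}{\Omega(r)}.
\end{equation}

To prove (ii), choose $\rho=r_0>r_1>\cdots$ with $\omega(r_k)=9^{-k}\omega(\rho)$, and put $\Lambda_k=\log(r_k/r_{k+1})$.
Lemma \ref{lem:modulus} gives $\Lambda_k\ge\log9$, so $3^k\Lambda_k\to\infty$.
Hence infinitely many $k$ satisfy $3^j\Lambda_j\le3^k\Lambda_k$ for all $j\le k$.
For each such $k$,
\[
    \omega(r_{k+1})\int_{r_{k+1}}^\rho\frac{dt}{\Omega(t)}\le\sum_{j=0}^k9^{j-k}\Lambda_j\le\sum_{j=0}^k3^{j-k}\Lambda_k\le\frac32\Lambda_k ,
\]
so $r_k$ is good.
Apply \eqref{eq:good} with $N=\lceil\Delta/\Omega(r_k)\rceil$, for which $\kappa(\Delta/N)\le\omega(r_k)$.
These values of $N$ tend to infinity.

To prove (iii), let $r=\Omega^{-1}(\Delta/N)$, choose $\delta$ with $\omega(\delta)=\omega(r)/9$, and put $\Lambda=\log(r/\delta)$.
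Regularity gives $\sqrt{\omega(re^u)}\ge(3+2u/\Lambda)\sqrt{\omega(\delta)}$ for $0\le u\le\log(\rho/r)$.
Therefore
\[
    \omega(\delta)\int_\delta^\rho\frac{dt}{\Omega(t)}\le\Lambda+\int_0^\infty\frac{du}{(3+2u/\Lambda)^2}=\frac76\Lambda .
\]
Thus $r$ is good, and \eqref{eq:good} applies.

To prove (iv), put $\theta=\gamma/(1+\gamma)$, define $\delta$ by $\Omega(\delta)=\Delta/(5N)^{1+\gamma}$, and let $\varepsilon=\theta\omega(\delta)/12$.
Then
\[
    12\varepsilon\int_\delta^\rho\frac{dt}{\Omega(t)}\le\theta\log\frac\rho\delta\le\theta\log\frac{\Delta}{\Omega(\delta)},
\]
so the right-hand side of \eqref{eq:budget} is at least $5N/4$.
Hence $\cE_N\ge c_0\gamma\omega(\delta)/24$.
Finally, $\omega(\delta)\ge\kappa(\Delta/N^{1+\gamma})/5$ by Lemma \ref{lem:modulus}.
\end{proof}

Together with Theorem \ref{thm:upper}, this shows that Algorithms \ref{alg:armijo} and \ref{alg:free} attain the minimax rate simultaneously for all regular moduli.
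Moreover, there is no modulus for which any method guarantees a gap of $o(D\kappa(\Delta/N))$.

If $\omega$ is regular only on a smaller interval $(0,\rho']$, we can apply (iii) with $\Omega(\rho')$ in place of $\Delta$.
By Lemma \ref{lem:modulus}, this costs only the constant factor $\sqrt{\Omega(\rho')/\Delta}$.
Regularity near $0$ is a weak requirement: it holds as soon as $t\,(\sqrt\omega)'(t)$ exists and is monotone near $0$.
Indeed, this function is positive near $0$ and integrable against $dt/t$, so it must then be nondecreasing.

\begin{corollary}\label{cor:examples}
The following assertions hold in both classes.
\begin{enumerate}[(i)]
    \item If $\omega(t)=Ht^\nu$ with $H>0$ and $\nu\in(0,1]$, then for all $N\ge1$,
    \[
        c\,H^{\frac1{1+\nu}}(\Delta/N)^{\frac\nu{1+\nu}}\le\cE_N\le2H^{\frac1{1+\nu}}(\Delta/N)^{\frac\nu{1+\nu}}.
    \]
    \item If $\omega(t)=t\log(1/t)$ near $0$, then $\cE_N=\Theta(\sqrt{(\log N)/N})$.
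    If $\omega(t)=(\log(1/t))^{-\alpha}$ near $0$, with $\alpha>0$, then $\cE_N=\Theta((\log N)^{-\alpha})$.
    \item We have $\cE_N=O(N^{-\alpha})$ for some $\alpha>0$ if and only if $\omega(t)=O(t^\nu)$ as $t\to0$ for some $\nu>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The modulus in (i) is regular on every interval, and those in (ii) are regular near $0$.
Computing $\kappa$ gives the stated rates.

For (iii), suppose that $\cE_N=O(N^{-\alpha})$.
Theorem \ref{thm:main}(iv) with $\gamma=1$ and the monotonicity of $\kappa$ give $\kappa(t)=O(t^{\alpha/2})$ as $t\to0$.
Hence $\omega(t)=\kappa(\Omega(t))=O(t^{\alpha/2})$.
Conversely, Lemma \ref{lem:modulus} gives $\Omega(\rho/\sqrt N)\ge\Delta/N$, and so $\cE_N\le2\omega(\rho/\sqrt N)$.
\end{proof}

For fixed $\nu$ and small $\varepsilon$, part (i) says that $\Theta(\Delta H^{1/\nu}(D/\varepsilon)^{1+1/\nu})$ steps are necessary and sufficient for $G(x)\le\varepsilon$.
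The nonconvex complexity bound of \citet{ito2023parameter} for bounded domains is therefore optimal.
Likewise, reaching $\|\nabla f(x)\|\le\varepsilon$ without constraints takes $\Theta(\Delta H^{1/\nu}\varepsilon^{-1-1/\nu})$ steps.
The case $\nu=1$ of the latter statement is due to \citet{carmon2020lower}.

\subsection{Acceleration result for an irregular modulus}
We finally show that regularity cannot be removed from Theorem \ref{thm:main}(iii).
If $\omega$ is almost constant over many scales, a descent path must be almost straight at some of them, and extrapolation then pays off.
The averaging over dyadic scales used below is familiar from selective prediction \citep{drucker2013high,qiao2019theory}.

\begin{theorem}\label{thm:irregular}
There is a modulus for which $\liminf_{N\to\infty}\cE_N/\kappa(\Delta/N)=0$ in both classes.
\end{theorem}

\begin{proof}
Let $\mu_j=1/j!$ and $\omega(t)=\sum_{j\ge1}\mu_j\min\{1,t/\mu_j^2\}$.
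For each fixed $t$, the ratio $\omega(t\mu_j^2)/\mu_j$ is at least $\min\{1,t\}$ and converges to it as $j\to\infty$.
Fix $\eta\in(0,1)$ and a large integer $J$ depending only on $\eta$, and put $K=2^{J+4}/\eta$.

Measure lengths in units of $\mu_j^2$ and function values in units of $\mu_j^3$.
This leaves $\cE_N/\kappa(\Delta/N)$ unchanged.
For all large $j$, we have in the new units
\[
    \omega(\eta/4)\le\eta/2,\qquad\omega(K)\le2,\qquad\kappa(1/4)\ge1/2,\qquad\Delta\ge2^J,
\]
and also $D\ge1$ in class (C).
Let $T$ be the smallest multiple of $2^J$ with $T\ge\Delta$, and put $N=2T\le4\Delta$.
Then $\kappa(\Delta/N)\ge1/2$, and $N\to\infty$ as $j\to\infty$.
As $\eta$ is arbitrary, it suffices to show that $\cE_N\le\eta$.

Define the \emph{gain} $\Sigma(x,y)\coloneqq F(x)-F(y)-\frac\eta4\|x-y\|$.
At an iterate $x^k$ with $\res(x^k)>\eta$, our method forms up to two candidates and takes the one with the larger gain as $x^{k+1}$.
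The first is the step \eqref{eq:basic-step} with $\delta=\eta/4$.
It ensures that
\[
    \Sigma_k\coloneqq\Sigma(x^k,x^{k+1})\ge\eta^2/16 .
\]
For $k\ge1$, let $w_k$ be the largest power of two dividing $k$, and put $\bar x^k=2x^k-x^{k-w_k}$.
The second candidate is
\[
    y^k\in\argmin_{\|y-x^k\|\le K}\left\{\innerprod{\nabla f(x^k)}{y}+g(y)+3\|y-\bar x^k\|\right\}.
\]
Each iteration takes at most two steps of a subspace method.
The function $y\mapsto f(y)-\innerprod{\nabla f(x^k)}{y}+\frac\eta4\|y-x^k\|$ is $3$-Lipschitz on $\{y\in\dom g\mid\|y-x^k\|\le K\}$.
For every $x$ in this set, the optimality of $y^k$ and the triangle inequality therefore give
\begin{equation}\label{eq:extrapolation}
    \Sigma_k\ge\Sigma(x^k,y^k)\ge\Sigma(x^k,x)-6\|x-\bar x^k\|.
\end{equation}

Suppose that $\res(x^k)>\eta$ for all $k<T$.
Split these iterations into consecutive blocks of length $2^J$.
Since $\Delta\le T$, some block $I$ satisfies
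\[
    \sum_{k\in I}\left(\Sigma_k+\frac\eta4\|x^{k+1}-x^k\|\right)\le2^J .
\]
Draw an index $k\in I$, other than the first, with probability $2w_k/(J2^J)$.
This is a probability distribution, because for each $w\in\{1,2,4,\dots,2^{J-1}\}$ the intervals $[k-w,k+w)$ with $w_k=w$ partition $I$.
Put
\[
    v^-=\frac{x^k-x^{k-w_k}}{w_k},\qquad v^+=\frac{x^{k+w_k}-x^k}{w_k},\qquad\varphi(v)=\sqrt{1+\|v\|^2}.
\]
Then
\[
    \Ex\,\frac{\Sigma_k}{w_k}\le\frac2J,\qquad\Ex\left[\|v^-\|+\|v^+\|\right]\le\frac8\eta,\qquad\Ex\left[\varphi(v^-)+\varphi(v^+)-2\varphi\left(\frac{v^-+v^+}{2}\right)\right]\le\frac{8}{\eta J}.
\]
For the third bound, the sum telescopes over the dyadic scales, and $1\le\varphi(v)\le1+\|v\|$.

All three random variables are nonnegative.
By Markov's inequality, there is an index $k$ at which each is at most four times the stated bound.
For this index, $\|v^\pm\|\le32/\eta$, and so $\|x^{k+w_k}-x^k\|\le K$.
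On the ball of radius $32/\eta$, the function $\varphi$ is strongly convex with a constant depending only on $\eta$.
Hence $\|v^+-v^-\|\le C_\eta/\sqrt J$, where $C_\eta$ depends only on $\eta$.

The triangle inequality gives $\Sigma(x^k,x^{k+w_k})\ge\Sigma_k+\dots+\Sigma_{k+w_k-1}\ge w_k\eta^2/16$.
Also, $x^{k+w_k}-\bar x^k=w_k(v^+-v^-)$.
Taking $x=x^{k+w_k}$ in \eqref{eq:extrapolation}, we obtain
\[
    \frac8J\ge\frac{\Sigma_k}{w_k}\ge\frac{\eta^2}{16}-\frac{6C_\eta}{\sqrt J}.
\]
This is false when $J$ is large in terms of $\eta$, and hence $\cE_N\le\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Two linesearch-based generalized conditional gradient methods were known to converge for every continuous gradient.
We have shown that, on nonconvex problems with bounded domain, they attain the minimax rate for every regular modulus without knowing it.
For an arbitrary modulus, their rate is optimal along an infinite sequence of iteration counts, and in general this cannot be strengthened to all counts.

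Two questions remain.
For irregular moduli, Theorem \ref{thm:main} does not determine $\cE_N$ up to a constant at every $N$.
In addition, our hard instances have a dimension that grows with $N$, and it would be useful to know the optimal rate for a general modulus in a fixed dimension.

\begin{thebibliography}{99}

\bibitem[Braun et~al.(2022)]{braun2022conditional}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari, and S.~Pokutta.
\newblock Conditional gradient methods.
\newblock \emph{arXiv:2211.14103}, 2022.

\bibitem[Carmon et~al.(2020)]{carmon2020lower}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
\newblock Lower bounds for finding stationary points I.
\newblock \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Cartis et~al.(2017)]{cartis2017worst}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\newblock Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using H\"older continuous gradients.
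\newblock \emph{Optimization Methods and Software}, 32(6):1273--1298, 2017.

\bibitem[Drucker(2013)]{drucker2013high}
A.~Drucker.
\newblock High-confidence predictions under adversarial uncertainty.
\newblock \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Frank and Wolfe(1956)]{frank1956algorithm}
M.~Frank and P.~Wolfe.
\newblock An algorithm for quadratic programming.
\newblock \emph{Naval Research Logistics Quarterly}, 3(1--2):95--110, 1956.

\bibitem[Ghadimi(2019)]{ghadimi2019conditional}
S.~Ghadimi.
\newblock Conditional gradient type methods for composite nonlinear and stochastic optimization.
\newblock \emph{Mathematical Programming}, 173:431--464, 2019.

\bibitem[Guzm{\'a}n and Nemirovski(2015)]{guzman2015lower}
C.~Guzm{\'a}n and A.~Nemirovski.
\newblock On lower complexity bounds for large-scale smooth convex optimization.
\newblock \emph{Journal of Complexity}, 31(1):1--14, 2015.

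\bibitem[Ito et~al.(2023)]{ito2023parameter}
M.~Ito, Z.~Lu, and C.~He.
\newblock A parameter-free conditional gradient method for composite minimization under H\"older condition.
\newblock \emph{Journal of Machine Learning Research}, 24(166):1--34, 2023.

\bibitem[Jordan and Jacobs(1994)]{jordan1994hierarchical}
M.~I. Jordan and R.~A. Jacobs.
\newblock Hierarchical mixtures of experts and the EM algorithm.
\newblock \emph{Neural Computation}, 6(2):181--214, 1994.

\bibitem[Lacoste-Julien(2016)]{lacoste2016convergence}
S.~Lacoste-Julien.
\newblock Convergence rate of Frank--Wolfe for non-convex objectives.
\newblock \emph{arXiv:1607.00345}, 2016.

\bibitem[Malitsky and Ochs(2019)]{malitsky2019model}
Y.~Malitsky and P.~Ochs.
\newblock Model function based conditional gradient method with Armijo-like line search.
\newblock \emph{arXiv:1901.08087}, 2019.

\bibitem[Mine and Fukushima(1981)]{mine1981minimization}
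H.~Mine and M.~Fukushima.
\newblock A minimization method for the sum of a convex function and a continuously differentiable function.
\newblock \emph{Journal of Optimization Theory and Applications}, 33:9--23, 1981.

\bibitem[Qiao and Valiant(2019)]{qiao2019theory}
M.~Qiao and G.~Valiant.
\newblock A theory of selective prediction.
\newblock In \emph{Conference on Learning Theory}, 2019.

\bibitem[Woodworth and Srebro(2017)]{woodworth2017lower}
B.~Woodworth and N.~Srebro.
\newblock Lower bound for randomized first order convex optimization.
\newblock \emph{arXiv:1709.03594}, 2017.

\bibitem[Xu(2017)]{xu2017convergence}
H.-K. Xu.
\newblock Convergence analysis of the Frank--Wolfe algorithm and its generalization in Banach spaces.
\newblock \emph{arXiv:1710.07367}, 2017.

\bibitem[Yagishita(2025)]{yagishita2025convergence}
S.~Yagishita.
\newblock Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions.
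\newblock \emph{arXiv:2505.01092}, 2025.

\bibitem[Yashtini(2016)]{yashtini2016global}
M.~Yashtini.
\newblock On the global convergence rate of the gradient descent method for functions with H\"older continuous gradients.
\newblock \emph{Optimization Letters}, 10:1361--1370, 2016.

\bibitem[Zhou and Suzuki(2026)]{zhou2026complexity}
H.~Zhou and T.~Suzuki.
\newblock On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension.
\newblock \emph{arXiv:2610.16295}, 2026.

\end{thebibliography}

\end{document}
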